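\documentclass[twoside]{article}
\usepackage{amsmath, amsthm, amssymb, fullpage}
\title{How Well Can a Perturbed Tree Be Fitted?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}
\maketitle

\begin{abstract}
A basic task of numerical taxonomy is to explain pairwise dissimilarities by path lengths in a tree. Exact path lengths determine the tree. Measured ones are perturbed, and one then looks for the tree whose largest error is smallest.

Since 1996 it has been known that this error can be approximated within a factor of $3$, and that factors below $9/8$ are NP-hard. Where hardness ends between these two constants has remained open.

We show that the threshold is $3/2$. Every smaller factor is NP-hard, and every larger factor is achieved on $n$ points in time $n^{O(\log n)}$. We also reduce the factor achievable in polynomial time from $3$ to $2$.
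\end{abstract}

\section{Introduction}

Trees are a standard model for the relationships among species, languages and manuscripts. When the dissimilarities between such items are exactly the path lengths in some tree, that tree is easy to reconstruct. Dissimilarities are estimated from finite evidence, though, and the estimates almost never fit any tree exactly.

Suppose that every dissimilarity is within $\epsilon$ of its true value. Some tree then fits the data with error $\epsilon$, and we would like to find one that fits nearly as well. The classical method finds a tree with error $3\epsilon$. We ask how much of this loss is necessary.

Our approach has parallels in the study of perturbation robust clustering by Ackerman and Moore~\cite{AM}. Their impossibility theorems rest on two devices. Replicating points magnifies the effect of a near tie, and a sequence of small perturbations connects inputs that are far apart. Our reduction loosely resembles both. An item is replaced by a long sequence of replicas, each a small perturbation of the one before. Such a sequence can stretch across the whole tree, or it can collapse to one location, and the data does not reveal which. This makes it NP-hard to guarantee error $\rho\epsilon$ for any $\rho<3/2$.

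The positive side of their work is that linkage methods withstand an additive perturbation of $\epsilon$ on clusters separated by $2\epsilon$. We use the stability of single linkage as a rule of inference. When single linkage joins two points earlier than the perturbation can explain, it proves that one of our estimates of distance from the root is too low. Correcting these estimates gives error $2\epsilon$ in polynomial time.

The remaining loss is half the initial uncertainty about distances from the root. We show that every tree has a root for which a short hint reduces this uncertainty from $2\epsilon$ to almost $\epsilon$. Trying all hints takes quasi-polynomial time and gives error arbitrarily close to $3\epsilon/2$. Hence no factor above $3/2$ is NP-hard, unless all of NP can be solved in quasi-polynomial time. We do not determine whether the factors between $3/2$ and $2$ can be achieved in polynomial time.

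\subsection{Previous work}

For ultrametrics, a fit with the smallest maximum error can be found in polynomial time; see Farach, Kannan and Warnow~\cite{FKW}. For general trees, Agarwala, Bafna, Farach, Paterson and Thorup~\cite{ABFPT} gave a $3$-approximation and proved that factors below $9/8$ are NP-hard. Theirs is the closest earlier work, and to our knowledge neither constant has been improved since. Chepoi and Fichet~\cite{CF} gave a simpler derivation of the factor $3$. Later progress concerns other measures of error, such as the total error~\cite{AC,CDKPT} and the number of altered entries~\cite{Kip}. For fitting points on a line under maximum error, H{\aa}stad, Ivansson and Lagergren~\cite{HIL} obtained a $2$-approximation and hardness below $7/5$.

Several of our tools are classical. The correspondence between rooted trees and hierarchical clusterings is the Farris transform, or Gromov product~\cite{Farris,Gromov}, and combining it with single linkage is the method of~\cite{Gromov,CF}. The stability of single linkage goes back to Jardine and Sibson~\cite{JS}; see also Carlsson and M\'emoli~\cite{CM}. Encoding an instance by pairs that must be close and pairs that must be distant is in the spirit of graph sandwich problems~\cite{GKS}. The halving argument in Lemma~\ref{lem:side} adapts Yannakakis's protocol for the clique versus independent set problem~\cite{Yan}.

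The algorithm of~\cite{ABFPT} takes a data point as the root and accepts its measured dissimilarities as exact. Our algorithms differ in revising these values and, for the factor $3/2$, in the choice of root.

\section{Definitions and notation}

A \emph{data set} is a pair $(X,d)$, where $X$ has $n\ge 2$ points and the \emph{dissimilarity function} $d$ is symmetric, nonnegative and zero on the diagonal. The triangle inequality is not assumed. Input numbers are rational and written in binary.

A function $T$ on $X\times X$ is a \emph{tree metric} if the points of $X$ can be placed at vertices of a finite tree with nonnegative edge lengths so that $T(x,y)$ is the length of the path from $x$ to $y$. We also write $T(u,v)$ for the distance between any two vertices of that tree. Since edges of length zero are allowed, the tree can always be put in \emph{normal form}: its leaves are exactly the points of $X$, and every other vertex has degree three.

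The \emph{error} of $T$ is $\|T-d\|=\max_{x,y}|T(x,y)-d(x,y)|$. In the language of~\cite{AM}, the error is at most $\epsilon$ when $d$ is an $\epsilon$-additive perturbation of $T$.

\begin{definition}[Tree fitting]
Let $\opt(d)$ be the minimum of $\|T-d\|$ over all tree metrics $T$ on $X$. A \emph{$\rho$-approximation} is a tree metric with error at most $\rho\cdot\opt(d)$.
\end{definition}

Given a vertex $c$, called the \emph{root}, the \emph{height} of a point $x$ is $h(x)=T(c,x)$. The \emph{similarity}
\[
S(x,y)=h(x)+h(y)-T(x,y)
\]
is twice the length of the common part of the paths from $c$ to $x$ and from $c$ to $y$. It follows that
\begin{equation}\label{eq:three}
S(x,y)\ge\min\{S(x,z),S(z,y)\}\qquad\text{for all distinct }x,y,z.
\end{equation}
The following converse is standard. A proof is included in the appendix.

\begin{lemma}\label{lem:tree}
Let $h:X\to\mathbb{R}$, and let $S$ be a symmetric function on pairs of distinct points that satisfies \eqref{eq:three} and $S(x,y)\le 2h(x)$. Then $T(x,y)=h(x)+h(y)-S(x,y)$ for $x\ne y$, with $T(x,x)=0$, is a tree metric. A tree for it can be built in polynomial time.
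\end{lemma}

\section{Limits of tree fitting}

We begin with the lower bound. It is a reduction from \textsc{Monotone 3Sat}, which asks whether a formula is satisfiable when each clause has at most three literals, either all positive or all negative. This problem is NP-complete~\cite{Gold,GJ}. We assume that clauses of both signs occur, as the formula is otherwise satisfiable.

Fix an integer $k\ge1$. The data set contains four points $a_1,a_2,a_3,a_4$, called \emph{hubs}, and clauses are represented by sequences that join them.

\begin{definition}[Chain of replicas]
A \emph{chain} for a clause, from $a_i$ to $a_j$, is a sequence of points that starts at $a_i$, continues with $2k$ new points for each literal of the clause in turn, and ends at $a_j$. The new points are called \emph{replicas} of their literal.
\end{definition}

We would like the positive chains to cross the negative chains in every tree. Whether they do depends on how the tree pairs up the hubs, so we lay out the formula twice.

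\begin{definition}[Data set of a formula]\label{def:instance}
In the \emph{first layout}, every positive clause has a chain from $a_1$ to $a_2$, and every negative clause has a chain from $a_3$ to $a_4$. In the \emph{second layout}, every positive clause has a chain from $a_1$ to $a_3$, and every negative clause has a chain from $a_2$ to $a_4$. The set $X$ consists of the points of all these chains, which share only hubs.

Two points are \emph{near} if they are consecutive in a chain. Two points are \emph{far} if
\begin{enumerate}
\item one is a hub and the other belongs to a chain that does not contain that hub, or
\item they are replicas of complementary literals in the same layout.
\end{enumerate}
For distinct $x,y$, set
\[
d(x,y)=\begin{cases}
6k+3&\text{if $x,y$ are near,}\\
12k+5&\text{if $x,y$ are far,}\\
10k+3&\text{otherwise.}
\end{cases}
\]
\end{definition}

No pair is both near and far, since a replica belongs to only one chain and the literals of a chain have the same sign. The three values lie within a factor of two of each other, so $d$ is a metric. A formula with $q$ clauses gives at most $4+12kq$ points.

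\subsection{Hardness theorem for tree fitting}

The case $k=1$ of the following theorem already raises $9/8$ to $4/3$. Further replication brings the bound arbitrarily close to $3/2$.

\begin{theorem}\label{thm:hard}
For every $k\ge1$, it is NP-hard to distinguish data sets with $\opt(d)\le 2k+1$ from data sets with $\opt(d)\ge 3k+1$. Consequently, finding a $\rho$-approximation is NP-hard for every $\rho<3/2$, even when $d$ is a metric with three nonzero values.
\end{theorem}

\begin{proof}
Let $(X,d)$ be the data set of Definition~\ref{def:instance}.

First, suppose that the formula is satisfiable. Fix a satisfying assignment and select one true literal in each clause. Take a star with four arms of length $2k$ and tips $t_1,\dots,t_4$, and cut each arm into $k$ \emph{segments} of length $2$. The path from one tip to another consists of $2k$ segments.

We assign to each point $x$ a set $I(x)$, which is either a tip or a segment. The hub $a_i$ receives $t_i$. In a chain from $a_i$ to $a_j$, the $2k$ replicas of the selected literal receive the $2k$ segments from $t_i$ to $t_j$, in order. The replicas before them receive $t_i$, and those after them receive $t_j$.

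If $I(x)$ is a tip, attach $x$ to it by a new edge of length $4k+2$. If $I(x)$ is a segment, attach $x$ to its midpoint by a new edge of length $4k+1$. For distinct points, the resulting tree has
\[
T(x,y)=8k+4+g(x,y),
\]
where $g(x,y)=-2$ if $I(x)$ and $I(y)$ are the same segment, and otherwise $g(x,y)$ is the distance between the sets $I(x)$ and $I(y)$ in the star. We check the three kinds of pairs.
\begin{itemize}
\item For a near pair, the two sets touch and are not the same segment. Thus $T(x,y)=8k+4$.
\item For a far pair, one set is a tip and the other lies in a different arm. This is immediate for far pairs of the first type. For the second type, the two chains use disjoint pairs of arms, and the false literal is not selected, so its replicas receive tips. Thus $2k\le g(x,y)\le4k$ and $10k+4\le T(x,y)\le 12k+4$.
\item For any other pair, $-2\le g(x,y)\le 4k$, so $8k+2\le T(x,y)\le 12k+4$.
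\end{itemize}
In each case $|T(x,y)-d(x,y)|\le 2k+1$.

Conversely, suppose that some tree metric has $\|T-d\|<3k+1$. Put $\theta=9k+4$. Then $T(x,y)<\theta$ for near pairs and $T(x,y)>\theta$ for far pairs.

If the path from $a_1$ to $a_2$ has no vertex in common with the path from $a_3$ to $a_4$, then some edge separates $\{a_1,a_2\}$ from $\{a_3,a_4\}$. That edge lies on both the path from $a_1$ to $a_3$ and the path from $a_2$ to $a_4$. So for at least one layout there is a vertex $c$ that lies on the path between the two hubs of every chain in the layout. From now on we consider only that layout.

Call a point $x$ \emph{central} if $T(c,x)<\theta/2$. By the triangle inequality, two central points are never far. Moreover, every chain contains a central point. Indeed, the paths between its consecutive points form a walk between its hubs, and this walk must visit $c$. Some near pair $x,y$ of the chain therefore has $T(c,x)+T(c,y)=T(x,y)<\theta$.

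No hub is central, because each hub is missing from some chain and is far from the central point of that chain. So every clause has a literal with a central replica. No two of these literals are complementary, since their replicas would be far. Setting all of them to true satisfies the formula.

Finally, $(3k+1)/(2k+1)$ tends to $3/2$ as $k$ grows.
\end{proof}

\section{Tree fitting from approximate heights}

In the trees built above from satisfying assignments, the height of every point above the center of the star lies in a known interval of length $2k$. The gap in Theorem~\ref{thm:hard} is $k$, exactly half of this length. We now show that an algorithm never needs to lose more than half the uncertainty in the heights.

\begin{definition}[$(\epsilon,w)$-height estimate]
A function $L:X\to\mathbb{R}$ is an \emph{$(\epsilon,w)$-height estimate} for $(X,d)$ if there are a tree metric $T$ with $\|T-d\|\le\epsilon$ and a vertex $c$ of a tree for $T$ such that
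\[
L(x)\le T(c,x)\le L(x)+w\qquad\text{for all }x\in X.
\]
\end{definition}

The tree and the root in this definition are not given to the algorithm.

\subsection{Single linkage with corrected heights}

Given tentative heights $\ell:X\to\mathbb{R}$, give each pair of distinct points $u,v$ the weight
\[
W_\ell(u,v)=\ell(u)+\ell(v)-d(u,v)-\epsilon.
\]
Run single linkage, processing the pairs in order of decreasing weight, and let $\sigma_\ell(x,y)$ be the weight at which $x$ and $y$ first share a cluster. That is,
\[
\sigma_\ell(x,y)=\max_{x=z_0,z_1,\dots,z_j=y}\ \min_{1\le i\le j}W_\ell(z_{i-1},z_i),
\]
where the maximum is over sequences of distinct points. The function $\sigma_\ell$ satisfies \eqref{eq:three}, and $\sigma_\ell\ge W_\ell$.

\begin{definition}[Height correction]
Given $d$, $L$ and $\epsilon,w\ge0$, start with $\ell=L$ and repeatedly apply the first of the following rules that is applicable. Report failure as soon as $\ell(x)>L(x)+w$ for some $x$.
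\begin{enumerate}
\item If some distinct $x,y$ satisfy $\ell(x)+\ell(y)-\sigma_\ell(x,y)<d(x,y)-\epsilon-w$, name them so that $\ell(x)-L(x)\le \ell(y)-L(y)$, and set
\[
\ell(x)\leftarrow\sigma_\ell(x,y)+d(x,y)-\epsilon-w-L(y).
\]
\item If some distinct $x,y$ satisfy $\ell(y)-d(x,y)-\epsilon>\ell(x)+w/2$, set
\[
\ell(x)\leftarrow \ell(y)-d(x,y)-\epsilon.
\]
\item Return $\widehat T$, where $\widehat T(x,y)=\ell(x)+\ell(y)-\sigma_\ell(x,y)+w/2$ for $x\ne y$.
\end{enumerate}
\end{definition}

The first rule responds to a pair that single linkage has joined too early. The second rule only serves to keep edge lengths nonnegative.

\begin{theorem}\label{thm:correct}
Height correction runs in polynomial time. It either fails or returns a tree metric with error at most $\epsilon+w/2$. It does not fail when $L$ is an $(\epsilon,w)$-height estimate.
\end{theorem}

\begin{proof}
We first bound the running time. Scale the input so that $d$, $L$, $\epsilon$ and $w$ are integral. Then $\ell$ remains integral. Write $r=\ell-L$, which is initially zero. The inequality that triggers the first rule shows that the new value of $r(x)$ is strictly greater than $r(x)+r(y)$, so it is at least $2r(x)+1$. The second rule increases $r(x)$ by more than $w/2$. Hence $r$ never decreases. As long as $r\le w$, each point has been updated at most $\log_2(w+1)$ times by the first rule and at most once by the second. Each update needs one run of single linkage, so the total time is polynomial.

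Next, suppose that $\widehat T$ is returned. Since $\sigma_\ell\ge W_\ell$ and the first rule does not apply,
\[
d(x,y)-\epsilon-w\ \le\ \ell(x)+\ell(y)-\sigma_\ell(x,y)\ \le\ d(x,y)+\epsilon
\]
for all distinct $x,y$. Adding $w/2$ gives $\|\widehat T-d\|\le\epsilon+w/2$. Since the second rule does not apply, $W_\ell(x,z)\le 2\ell(x)+w/2$ for all $z\ne x$. Every sequence from $x$ to $y$ begins with such a pair, so $\sigma_\ell(x,y)\le2\ell(x)+w/2$. Lemma~\ref{lem:tree}, applied with heights $\ell+w/4$ and similarity $\sigma_\ell$, shows that $\widehat T$ is a tree metric.

Lastly, suppose that $L$ is an $(\epsilon,w)$-height estimate, witnessed by $T$ and $c$. Let $h$ and $S$ be the corresponding heights and similarity. We show that $\ell\le h$ at all times. This excludes failure, because $h\le L+w$.

The inequality holds at the start. If it holds before an update, then for all distinct $u,v$,
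\[
W_\ell(u,v)\le h(u)+h(v)-T(u,v)=S(u,v).
\]
Applying \eqref{eq:three} along a sequence gives $\sigma_\ell\le S$. Therefore, for all distinct $x,y$,
\[
h(x)=S(x,y)+T(x,y)-h(y)\ge\sigma_\ell(x,y)+d(x,y)-\epsilon-w-L(y),
\]
so the first rule preserves the inequality. So does the second, since $h(x)\ge h(y)-T(x,y)\ge\ell(y)-d(x,y)-\epsilon$.
\end{proof}

Height correction takes $\epsilon$ as an input. The next lemma, proved in the appendix, shows that this costs nothing in the approximation factor.

\begin{lemma}\label{lem:search}
Suppose that a procedure, given $d$ and a rational $\epsilon>0$, either fails or returns a tree metric with error at most $\rho\epsilon$, and that it never fails when $\epsilon\ge\opt(d)$. Then a $\rho$-approximation can be found by a polynomial-time algorithm that calls this procedure as a subroutine.
\end{lemma}

\begin{theorem}\label{thm:two}
A $2$-approximation can be found in deterministic polynomial time.
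\end{theorem}

\begin{proof}
Fix any $p\in X$ and put $L(x)=d(p,x)-\epsilon$. If $\epsilon\ge\opt(d)$, then an optimal tree rooted at $p$ shows that $L$ is an $(\epsilon,2\epsilon)$-height estimate. Apply Theorem~\ref{thm:correct} with $w=2\epsilon$, and then Lemma~\ref{lem:search}.
\end{proof}

\subsection{Finding a root with more accurate heights}

To match Theorem~\ref{thm:hard}, we need a height estimate with $w$ close to $\epsilon$. The reason to expect one is that, for two points on opposite sides of the root, the data confines the \emph{sum} of their heights to an interval of length $2\epsilon$. We will use this to narrow the heights on at least one of the two sides.

Throughout this subsection, fix $\epsilon>0$ with $\epsilon\ge\opt(d)$, an integer $m\ge1$, and $\delta=\epsilon/m$. Fix a tree metric $T$ with $\|T-d\|\le\epsilon$ and a tree for it in normal form. Call an edge \emph{long} if its length exceeds $2\epsilon$, and subdivide every other edge into $2m$ equal pieces. In the subdivided tree, every vertex has degree at most three, every edge is either long or of length at most $\delta$, and every vertex is within distance $\epsilon$ of an original vertex. Deleting an edge divides $X$ into two nonempty sets, its \emph{sides}.

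A \emph{hint} is a string of bits that may depend on this tree. A hint \emph{specifies} an object if a fixed polynomial-time decoder computes the object from the hint together with $d$, $\epsilon$ and $m$. The decoder, which is described in the proofs below, has no access to the tree.

\begin{lemma}\label{lem:number}
For every $p\in X$ and every vertex $c$, a hint of $O(\log(nm))$ bits specifies a number $\tau(p,c)$ with $T(p,c)\le\tau(p,c)\le T(p,c)+\delta$.
\end{lemma}

\begin{proof}
Let $c_0$ be an original vertex within distance $\epsilon$ of $c$. There are $y,z\in X$ with
\[
T(p,c_0)=\tfrac12\bigl(T(p,y)+T(p,z)-T(y,z)\bigr).
\]
If $c_0$ is a leaf, take $y=z=c_0$. Otherwise take one point from each of the two branches at $c_0$ that do not contain $p$. Thus $T(p,c)$ is within $5\epsilon/2$ of $\gamma=\frac12(d(p,y)+d(p,z)-d(y,z))$. We can take $\tau(p,c)=\gamma+j\delta$ for an integer $j$ with $|j|\le3m+1$. The hint lists $p,y,z$ and $j$.
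\end{proof}

\begin{lemma}\label{lem:side}
Let $c$ be an endpoint of an edge with sides $A$ and $B$, and let $h(x)=T(c,x)$. A hint of $O(\log n\cdot\log(nm))$ bits specifies a function $\ell$ such that $\ell\le h$ on all of $X$, and $h\le\ell+\epsilon+2\delta$ on all of $A$ or on all of $B$.
\end{lemma}

\begin{proof}
We use two facts:
\begin{align}
h(x)+h(y)&\ge T(x,y)\ge d(x,y)-\epsilon&&\text{for all }x,y\in X,\label{eq:low}\\
h(x)+h(y)&=T(x,y)\le d(x,y)+\epsilon&&\text{for all }x\in A,\ y\in B.\label{eq:high}
\end{align}

Choose $p\in A$ and $q\in B$. For every $x$, the vertex $c$ lies on the path from $x$ to $p$ or on the path from $x$ to $q$. Together with the triangle inequality, this gives $h(x)=\max\{T(p,x)-h(p),\,T(q,x)-h(q)\}$. By Lemma~\ref{lem:number}, $O(\log(nm))$ bits specify the function
\[
\ell_0(x)=\max\{d(p,x)-\tau(p,c),\ d(q,x)-\tau(q,c)\}-\epsilon,
\]
and it satisfies $\ell_0\le h\le\ell_0+2\epsilon+\delta\le\ell_0+3\epsilon$.

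For each $Z\in\{A,B\}$, the decoder keeps two functions $\ell_Z$ and $s_Z>0$. They are defined on all of $X$, since the decoder does not know the sides. We maintain the invariant
\begin{equation}\label{eq:inv}
\ell_Z\le h\ \text{ on }X,\qquad h\le\ell_Z+\epsilon+2s_Z\ \text{ on }Z.
\end{equation}
It holds initially with $\ell_Z=\ell_0$ and $s_Z=\epsilon$.

The decoder works in rounds. At the start of a round, put $t_Z=\ell_Z+s_Z$. Call $x$ \emph{$Z$-low} if $h(x)<t_Z(x)$, and \emph{$Z$-high} if $x\in Z$ and $h(x)>t_Z(x)+\epsilon$. The following two operations preserve \eqref{eq:inv}.
\begin{itemize}
\item If $x$ is not $Z$-low, we may \emph{lift} $x$ in $Z$: replace $\ell_Z(x)$ by $t_Z(x)$ and halve $s_Z(x)$. The upper bound in \eqref{eq:inv} does not change.
\item If $x$ is not $Z$-high, we may \emph{cap} $x$ in $Z$: keep $\ell_Z(x)$ and halve $s_Z(x)$. The upper bound becomes $t_Z(x)+\epsilon$.
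\end{itemize}

Color an ordered pair $(x,y)\in X\times X$ \emph{red} if $t_A(x)+t_B(y)\le d(x,y)-\epsilon$, and \emph{blue} otherwise. If $(x,y)$ is red and $x$ is $A$-low, then $y$ is not $B$-low, by \eqref{eq:low}. If $(x,y)$ is blue and $x$ is $A$-high, then $y$ is not $B$-high. Otherwise we would have $x\in A$, $y\in B$ and
\[
h(x)+h(y)>t_A(x)+t_B(y)+2\epsilon>d(x,y)+\epsilon,
\]
contrary to \eqref{eq:high}.

Let $\Sigma_Z=\sum_{x\in X}s_Z(x)$. Color a point $x$ red if the sum of $s_B(y)$ over red pairs $(x,y)$ is at least $\Sigma_B/2$, and blue otherwise. The decoder can compute all the colors. The hint tells it the first of the following cases that holds.
\begin{enumerate}
\item Some red point $x$ is $A$-low. The hint names $x$, and the decoder lifts in $B$ every $y$ for which $(x,y)$ is red.
\item Some blue point $x$ is $A$-high. The hint names $x$, and the decoder caps in $B$ every $y$ for which $(x,y)$ is blue.
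\item No red point is $A$-low and no blue point is $A$-high. The decoder lifts every red point in $A$ and caps every blue point in $A$. (These operations update $\ell_A$ and $s_A$ at every point of $X$.)
\end{enumerate}
Each case preserves \eqref{eq:inv}. The first two multiply $\Sigma_B$ by at most $3/4$, and the third halves $\Sigma_A$.

Both sums start at $n\epsilon=nm\delta$. After $O(\log(nm))$ rounds their product is at most $\delta^2$, so $\Sigma_Z\le\delta$ for some $Z$. By \eqref{eq:inv}, $\ell=\ell_Z$ is then as required. Each round uses $O(\log n)$ bits.
\end{proof}

We cannot choose the side on which Lemma~\ref{lem:side} succeeds. However, we are free to choose the root.

\begin{lemma}\label{lem:root}
A hint of $O(\log n\cdot\log(nm))$ bits specifies an $(\epsilon,\epsilon+4\delta)$-height estimate.
\end{lemma}

\begin{proof}
For each edge $e$, choose an endpoint $c_e$ and apply Lemma~\ref{lem:side}. This gives a function $\ell_e$ and a side $Z_e$ on which the upper bound holds. Direct $e$ away from $Z_e$. A finite directed tree has a vertex $c$ with no outgoing edge. For each of the at most three edges $e$ at $c$, the set $Z_e$ consists of the points reached from $c$ through $e$. These sets cover $X$, apart from $c$ itself if $c$ is a leaf.

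Let $h(x)=T(c,x)$. For each edge $e$ at $c$, we specify a function $L_e$ such that
\begin{equation}\label{eq:branch}
L_e\le h\ \text{ on }X,\qquad h\le L_e+\epsilon+4\delta\ \text{ on }Z_e.
\end{equation}
If $T(c,c_e)\le\delta$, then heights from $c$ and from $c_e$ differ by at most $\delta$, and we take $L_e=\ell_e-\delta$.

Otherwise $e$ is a long edge from $c_e$ to $c$, of length $\lambda>2\epsilon$. We show that its sides remain separated after the perturbation. Choose points $p\in Z_e$ and $q\notin Z_e$, and put $\beta=T(p,c_e)-T(q,c_e)$. For $x\in Z_e$, the path from $q$ to $x$ passes through $c_e$, so $T(p,x)-T(q,x)\le\beta$. For $x\notin Z_e$, the path from $p$ to $x$ passes through $c$, so $T(p,x)-T(q,x)\ge T(p,c)-T(q,c)=\beta+2\lambda$. Replacing $T$ by $d$ changes each difference by at most $2\epsilon$, and $2\lambda>4\epsilon$. Hence $Z_e$ consists of the $|Z_e|$ points with the smallest values of $d(p,x)-d(q,x)$, and it is specified by $p$, $q$ and $|Z_e|$.

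Since $\lambda=T(p,c)-T(p,c_e)$, Lemma~\ref{lem:number} lets us specify the number $\lambda'=\tau(p,c)-\tau(p,c_e)-\delta$, which lies in $[\lambda-2\delta,\lambda]$. On $Z_e$ we have $h(x)=T(c_e,x)+\lambda$. So \eqref{eq:branch} holds with $L_e=\ell_e+\lambda'$ on $Z_e$ and $L_e=0$ elsewhere.

Let $L$ be the pointwise maximum of the zero function and the functions $L_e$ for the edges at $c$. Then $L\le h\le L+\epsilon+4\delta$ on all of $X$, where the zero function accounts for the point $c$ if it is a leaf. The hint consists of at most three hints from Lemma~\ref{lem:side} and $O(\log(nm))$ further bits.
\end{proof}

\begin{theorem}\label{thm:qp}
For every $0<\eta\le1$, a $(3/2+\eta)$-approximation can be found deterministically in time $n^{O(\log(n/\eta))}$ times a polynomial in the input length.
\end{theorem}

\begin{proof}
Let $m=\lceil2/\eta\rceil$. Given $\epsilon>0$, put $w=\epsilon+4\epsilon/m$. Enumerate all strings of at most the length allowed by Lemma~\ref{lem:root}. There are $n^{O(\log(n/\eta))}$ of them. Discard those that the decoder cannot parse, run height correction on each decoded function $L$, and return the first tree found. If there is none, report failure.

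By Theorem~\ref{thm:correct}, any returned tree has error at most
\[
\epsilon+w/2=(3/2+2/m)\epsilon\le(3/2+\eta)\epsilon,
\]
whether or not its string was a correct hint. If $\epsilon\ge\opt(d)$, then by Lemma~\ref{lem:root} one of the decoded functions is an $(\epsilon,w)$-height estimate, so a tree is returned. Lemma~\ref{lem:search} completes the proof.
\end{proof}

\section{Conclusions}

Theorems~\ref{thm:hard} and~\ref{thm:qp} locate the threshold for fitting trees under maximum error. Every factor below $3/2$ is NP-hard. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$, no factor above $3/2$ is NP-hard, and $3/2$ is exactly the infimum of the factors achievable in time $n^{O(\log n)}$.

The two bounds have the same explanation. An uncertainty of $w$ in the heights costs an additional error of $w/2$. A well-chosen root brings this uncertainty down to about the size of the perturbation, and chains of replicas show that the resulting loss cannot be avoided.

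For polynomial time, our results place the best factor between $3/2$ and $2$, assuming $\mathrm{P}\ne\mathrm{NP}$. The enumeration of hints is the only superpolynomial step in Theorem~\ref{thm:qp}, and we leave open whether it can be removed.

\part*{Appendix}

\section{Proof of Lemma~\ref{lem:tree}}

\begin{proof}
By \eqref{eq:three}, for every real $t$ the relation ``$x=y$ or $S(x,y)\ge t$'' is an equivalence relation. Consider its classes with at least two points, over all $t$. Any two of them are nested or disjoint, and $X$ is one of them. Give a class $C$ the height $\frac12\min\{S(u,v):u,v\in C,\ u\ne v\}$, and give a point $x$ the height $h(x)$.

Join every class other than $X$ to the smallest class that strictly contains it, and join every point to the smallest class that contains it. This gives a tree with fewer than $2n$ vertices. Let the length of an edge be the height of the child minus the height of the parent. It is nonnegative between classes by the definition of their heights, and it is nonnegative at a point $x$ because $S(x,y)\le2h(x)$.

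The smallest class containing distinct points $x$ and $y$ is their class at $t=S(x,y)$, and its height is $S(x,y)/2$. The path between them therefore has length $h(x)+h(y)-S(x,y)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:search}}

\begin{proof}
Scale $d$ to be integral. There are finitely many shapes of trees in normal form, each with $2n-3$ edges. For a fixed shape, minimizing the error is a linear program in $2n-2$ nonnegative variables, with coefficients in $\{0,1,-1\}$ and integral right-hand sides. Its optimum is attained at a vertex. By Cramer's rule, $\opt(d)$ is a fraction with denominator at most $Q=(2n)!$.

First run height correction with $\epsilon=w=0$ and $L(x)=d(p,x)$, for any $p\in X$. By Theorem~\ref{thm:correct}, it returns an exact fit if $\opt(d)=0$. We may therefore assume that $\opt(d)>0$.

We maintain numbers $a<b$ such that $a<\opt(d)$ and the given procedure has succeeded at $\epsilon=b$. Start with $a=0$ and $b=\max_{x,y}d(x,y)$. The procedure succeeds at this $b$ because the zero function is a tree metric. Call the procedure at $(a+b)/2$, and let this value replace $b$ on success and $a$ on failure. A failure at $\epsilon$ implies $\epsilon<\opt(d)$, so the invariant is preserved even if success is not monotone in $\epsilon$.

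After polynomially many calls, on numbers of polynomial length, we have $b-a<Q^{-2}$. The interval $[a,b]$ then contains at most one fraction with denominator at most $Q$, and continued fractions find it in polynomial time. If it exists and is positive, call the procedure on it as well. Return the tree with the smallest error among all those found.

If $b\le\opt(d)$, the tree found at $b$ is a $\rho$-approximation. Otherwise $\opt(d)$ lies in $[a,b]$, so the last call was made at $\epsilon=\opt(d)$ and returned a $\rho$-approximation.
\end{proof}

\end{document}
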